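# Quasi-optimal resolvent rules for strongly continuous semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contour integral methods approximate a semigroup on a time interval by a linear combination of resolvents. We prove a best-approximation theorem for approximations of this form. For every $n$-dimensional space $E$ of functions on $(0,T)$ there is a rule with at most $12n$ resolvents, depending only on $E$, with the following property. For every strongly continuous semigroup bounded by $M$ on a Hilbert space, and every initial vector, the error at time $t\in(0,T]$ is at most $250M^2(T/t)^{3/2}$ times the root-mean-square error of the best approximation to the orbit with time dependence in $E$. Neither analyticity nor smoothness is assumed. In Banach spaces the same rule loses a factor $\sqrt n$, which is sharp up to a logarithm. Nodes may repeat, but they can be made distinct at an arbitrarily small cost in accuracy. These are existence results: we give neither an algorithm for the nodes nor bounds on the partial-fraction weights.

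## 1 Introduction

Let $A$ generate a strongly continuous semigroup $K(t)=\exp(At)$ on a complex Banach space $\mathcal X$. We ask how many shifted linear equations must be solved to approximate the orbit
$$u(t)=K(t)x,\qquad 0\le t\le T.$$
Contour integral methods discretize the inverse Laplace transform and return
$$u(t)\approx\sum_{k=1}^N w_k(t)\,(z_k-A)^{-1}x. \tag{1}$$
The $N$ solves are independent of one another, and they serve all times at once.

For analytic semigroups, deformed contours give rapid convergence [1, 2]. Beyond that class, Colbrook established computability with error control through a regularized integral [2]. Horning and Gerlach then obtained high-order schemes by exploiting the smoothness of $x$ [3]. For $x\in D(A^m)$, $m\ge2$, and node spacing $h$, their error is $\mathcal O((hN)^{1-m})$ plus a term exponentially small in $1/h$. If the nodes may depend on $t$, subdiagonal Padé approximants of bounded semigroups converge on $D(A^m)$ at the rate $N^{1/2-m}$ in Banach spaces [4] and $N^{-m}\log N$ in Hilbert spaces [5].

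Each of these results gives a rate on a prescribed class. They leave open whether the form (1) is itself a handicap outside the parabolic setting. An orbit may be easy to approximate because it is smooth, or oscillates near a few frequencies, or stays near a small subspace for no evident reason. In each case it is close to a separated sum
$$v(t)=\sum_{j=1}^n\varphi_j(t)\,v_j,\qquad v_j\in\mathcal X. \tag{2}$$
Time stepping, spectral methods and linear reduced-order models all produce such sums. In (2) the vectors are arbitrary, whereas in (1) they must be resolvents applied to $x$.

We show that this restriction costs very little. For bounded semigroups, we prove the following.

- For any choice of $\varphi_1,\dots,\varphi_n$, a single rule with $12n$ nodes matches the best sum (2), for all generators and all initial vectors at once. In Hilbert spaces the loss is a constant multiple of $M^2(T/t)^{3/2}$, where $M=\sup_t\|K(t)\|$. In Banach spaces it is a constant multiple of $M\sqrt n\,(T/t)^{3/2}$ (Theorem 2), and $\sqrt n$ is sharp up to a logarithm (Theorem 4).
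- Two variants with $4n$ nodes cover the whole interval $[0,T]$. One is a mean-square bound for contraction semigroups on Hilbert spaces (Theorem 1). The other is a uniform bound in any Banach space for $x\in D(A^2)$, at the cost of two derivatives (Theorem 3).
- Nodes adapted to an individual orbit attain its Kolmogorov widths on windows $[t_0,T]$, up to comparable losses (Corollary 1). For contraction semigroups on Hilbert spaces, the widths of the reachable set are attained in the limit with no loss at all (Theorem 5).

The closest earlier work is of three kinds. Tensor-product space-time discretizations can be diagonalized into shifted solves [6], but they inherit the error of the underlying time discretization, which need not be quasi-optimal (see Section 3.1). Henríquez and Hesthaven build reduced bases for parabolic problems by compressing many resolvent samples, using the Paley–Wiener isometry [7]. Here the number of samples is itself proportional to $n$. Finally, Kolmogorov widths of linear systems are tied to Hankel singular values [8], and the infinite-horizon analogue of Theorem 5 follows from the vector-valued Adamyan–Arov–Krein (AAK) theorem [9, 10]. We use the abstract form of that theorem due to Treil and Volberg [11]. The main new step is to construct one quadratic form, monotone under shifts, that controls all semigroups simultaneously.

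Section 2 fixes notation and collects two lemmas. Section 3 states the results, and Section 4 discusses distinct nodes and practical limitations. The error bounds are derived in Section 5 and illustrated in Section 6. Appendix A proves the AAK lemma and Appendix B proves the lower bound.

## 2 Resolvent representations of semigroups

### 2.1 Resolvent rules

Throughout, $\|K(t)\|\le M$ for all $t\ge0$. A growth bound $Me^{\omega t}$ reduces to this case on replacing $A$ by $A-\omega$. We write $R_A(z)=(z-A)^{-1}$ and use
$$j!\,R_A(z)^{j+1}x=\int_0^\infty s^je^{-zs}K(s)x\,ds,\qquad \operatorname{Re}z>0. \tag{3}$$

A *resolvent rule with $N$ nodes* consists of points $z_1,\dots,z_N$ in the open right half-plane, possibly repeated, and scalar functions $c_1,\dots,c_N$. It produces
$$\tilde K(t)=\sum_{k=1}^N c_k(t)\,R_A(z_1)\cdots R_A(z_k). \tag{4}$$
Equivalently, $\tilde K(t)=r_t(A)$, where $r_t$ is a rational function with denominator $\prod_k(z_k-z)$ that vanishes at infinity. When the nodes are distinct, partial fractions put $\tilde K(t)x$ in the form (1).

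For a finite-dimensional subspace $E\subset L^2(0,T)$, let $E\otimes\mathcal X$ be the set of sums (2) with $\varphi_j\in E$. Our benchmark is
$$\varepsilon_E(x)=\inf_{v\in E\otimes\mathcal X}\left(\frac1T\int_0^T\|K(t)x-v(t)\|^2\,dt\right)^{1/2}.$$

### 2.2 Monotone quadratic forms

Write $L^2=L^2(0,\infty)$. Let $S_\sigma$ be the right shift by $\sigma\ge0$, with zero padding, and let $\Pi_a$ be multiplication by the indicator of $(0,a)$. For a bounded self-adjoint operator $G$, put $G[h]=\langle Gh,h\rangle$. Call $G$ *increasing* if $S_\sigma^*GS_\sigma\ge G$ for all $\sigma\ge0$, and *decreasing* if $-G$ is increasing. For example, $\Pi_a$ is decreasing.

For a finite list $Z$ of points in the open right half-plane, let $\mathcal F(Z)\subset L^2$ be spanned by the functions $t^je^{-\zeta t}$, where $\zeta\in Z$ and $j$ is less than the multiplicity of $\zeta$. The next lemma is a continuous-time form of the abstract AAK theorem [11].

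**Lemma 1.** *Let $G$ be increasing and nonnegative on a closed subspace of codimension at most $N$. Then there is a list $Z$ of at most $N$ points such that $G[h]\ge0$ for all $h\perp\mathcal F(Z)$.*

*Proof.* See Appendix A. ∎

Inversion turns decreasing forms into increasing ones.

**Lemma 2.** *Let $Q\ge0$ be decreasing. For $0<a\le\infty$, put $Q_a=\Pi_aQ\Pi_a$ and $J_a=\Pi_a(I+Q_a)^{-1}$. Then $0\le J_a\le J_b\le\Pi_b$ for $a\le b$, and*
$$J_{a+\sigma}[S_\sigma h]\ge J_a[h],\qquad \sigma\ge0,\ h\in L^2.$$

*Proof.* Completing the square gives
$$J_a[h]=\sup_{f\in L^2(0,a)}\big\{2\operatorname{Re}\langle h,f\rangle-\|f\|^2-Q[f]\big\}. \tag{5}$$
The first claim is immediate. For the second, use $S_\sigma f$ as a test function for $J_{a+\sigma}[S_\sigma h]$. ∎

## 3 Quasi-optimal approximations of semigroups

Fix $T>0$, $n\ge1$ and a subspace $E\subset L^2(0,T)$ of dimension at most $n$. This section answers one question.

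> **Can $\mathcal O(n)$ resolvents do as well as the best element of $E\otimes\mathcal X$?**

In Theorems 1–3, the nodes and coefficients depend only on $E$, and all nodes satisfy $\operatorname{Re}z_k>1/T$. They do not depend on $\mathcal X$, $A$, $M$ or $x$.

### 3.1 A rule for contraction semigroups

**Theorem 1.** *There is a resolvent rule with at most $4n$ nodes such that, for every contraction semigroup on a Hilbert space $\mathcal X$ and every $x\in\mathcal X$,*
$$\left(\frac1T\int_0^T\|K(t)x-\tilde K(t)x\|^2\,dt\right)^{1/2}\le14\,\varepsilon_E(x).$$

*Proof.* See Section 5.2. ∎

This is an analogue of Céa's lemma, but Galerkin methods in time need not satisfy it. Let $E$ consist of the piecewise constants on $n$ equal cells of $(0,1)$, and take $\mathcal X=\mathbb C$, $A=i\sqrt n$ and $x=1$. Then $\varepsilon_E(x)\le n^{-1/2}$. The discontinuous Galerkin solution has modulus $(1+1/n)^{-j/2}$ on the $j$th cell, so its error does not tend to zero.

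### 3.2 Rules for general semigroups

Our main result drops contractivity and bounds the error at each time.

**Theorem 2.** *There is a resolvent rule with at most $12n$ nodes such that the following holds for every strongly continuous semigroup bounded by $M$, every $x\in\mathcal X$ and every $0<t\le T$.*

*(a) If $\mathcal X$ is a Hilbert space, then*
$$\|K(t)x-\tilde K(t)x\|\le250\,M^2\,(T/t)^{3/2}\,\varepsilon_E(x).$$

*(b) If $\mathcal X$ is any Banach space, then*
$$\|K(t)x-\tilde K(t)x\|\le500\,M\sqrt n\,(T/t)^{3/2}\,\varepsilon_E(x).$$

*Proof.* See Section 5.3. ∎

A second-order regularizer, of the kind used in [2, 3], removes both the factor $\sqrt n$ and the singularity at $t=0$.

**Theorem 3.** *There are a scalar function $c_0$ and a resolvent rule with at most $4n$ nodes such that, for every strongly continuous semigroup bounded by $M$ on a Banach space and every $x\in D(A^2)$,*
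$$\sup_{0\le t\le T}\|K(t)x-c_0(t)x-\tilde K(t)x\|\le9M\,\varepsilon_E\big(TA(I-TA)x\big).$$

*Proof.* See Section 5.2. ∎

Without regularization, the loss in Theorem 2(b) is unavoidable. This remains true at a single time, with polynomially many nodes chosen with full knowledge of $A$ and $x$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For $T=1$ and all $N\ge n\ge2$, there are a group of isometries on a finite-dimensional normed space, a unit vector $x$, and a space $E$ of dimension at most $n$, such that*
$$\varepsilon_E(x)\le C\sqrt{\frac{\log N}{n}}\qquad\text{and}\qquad\|K(1)x-r(A)x\|\ge\frac12$$
*for every rational function $r$ of degree at most $N$ with no pole in the spectrum of $A$.*

*Proof.* See Appendix B. ∎

### 3.3 Rules adapted to one orbit

Let $d_n$ be the Kolmogorov width of the orbit,
$$d_n=\inf_{\dim V\le n}\ \sup_{0\le t\le T}\operatorname{dist}(u(t),V).$$
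No approximation of the form (2) has uniform error below $d_n$ on $[0,T]$.

**Corollary 1.** *Let $d>d_n$ and $0<t_0<T$. There is an approximation (1), depending on $A$ and $x$, with at most $12n\lceil\log_2(T/t_0)\rceil$ distinct nodes, whose uniform error on $[t_0,T]$ is at most $710M^2d$ if $\mathcal X$ is a Hilbert space, and at most $1420M\sqrt n\,d$ in general.*

*Proof.* Since $u$ is uniformly continuous, there is a step function $v$ with values in a subspace of dimension at most $n$ and $\sup_t\|u(t)-v(t)\|<d$. Let $E$ be spanned by its coordinates. Apply Theorem 2 on each interval $(0,2^{-j}T)$ to the restriction of $E$, and use the resulting rule on $[2^{-j-1}T,2^{-j}T]$. Lemma 3 below makes the nodes distinct. ∎

For contraction semigroups on Hilbert spaces there is also an exact statement. Define
$$\Psi:L^2(0,T)\to\mathcal X,\qquad \Psi f=\int_0^Tf(t)K(t)x\,dt,$$
and let $s_1\ge s_2\ge\cdots$ be its singular values. The Kolmogorov $n$-width of the reachable set $\{\Psi f:\|f\|\le1\}$ is $s_{n+1}$. It is attained by the first $n$ modes of the proper orthogonal decomposition of the orbit.

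**Theorem 5.** *For every contraction semigroup on a Hilbert space, and every $x$, $T$ and $n$,*
$$\inf_{z_1,\dots,z_n}\ \sup_{\|f\|\le1}\ \operatorname{dist}\Big(\Psi f,\ \operatorname{span}\{R_A(z_1)x,\dots,R_A(z_n)x\}\Big)=s_{n+1},$$
*where the infimum is over distinct points of the open right half-plane.*

*Proof.* See Section 5.4. ∎

## 4 Practical considerations

A repeated node forces solves to be done in sequence. This can always be avoided.

**Lemma 3.** *For every $\eta>0$, the nodes in Theorems 1–3 can be taken distinct if $\varepsilon_E(\cdot)$ is replaced by $\varepsilon_E(\cdot)+\eta\|x\|$. The rule then depends only on $E$ and $\eta$.*

*Proof.* The product $R_A(z_1)\cdots R_A(z_k)$ is the integral of $K(s)$ against the convolution of $e^{-z_1s},\dots,e^{-z_ks}$. This kernel depends continuously on the nodes in $L^1(0,\infty)$. A sufficiently small perturbation of the nodes therefore changes every product in (4) by at most $\eta'M$, for any prescribed $\eta'>0$ and uniformly in $A$. The coefficients constructed in Section 5 are square integrable for Theorem 1, of size $\mathcal O(t^{-3/2})$ for Theorem 2, and bounded for Theorem 3. Choose $\eta'$ accordingly. ∎

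The rules are stable with respect to the initial vector. For instance, $\varepsilon_E(x)\le M\|x\|$, so Theorem 2(a) bounds $\|\tilde K(t)\|$ on $[T/2,T]$ independently of $E$ and $n$.

Stability with respect to inexact solves is a separate matter. As in [3, Sec. 4], residuals of norm $\rho_k$ contribute at most $M\sum_k|w_k(t)|\rho_k/\operatorname{Re}z_k$ to the error in (1). We prove no bound on the weights $w_k$, and they may be large when nodes cluster.

The nodes are also not explicit, and they need not lie on a prescribed contour. They are obtained from a solution of an infinite-dimensional semidefinite feasibility problem whose data depend only on $E$. We do not analyze the cost of solving that problem, or of finding a space $E$ adapted to an unknown orbit.

## 5 Derivation of explicit error bounds

For Theorems 1–3 we rescale time so that $T=1$. Put
$$U(t)=e^{-t}K(t),\qquad E_1=\{e^{-t}\varphi(t):\varphi\in E\}\subset L^2(0,1).$$
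We first construct a scalar operator that recovers a function on $(0,1)$ from $4n$ samples of its Laplace transform. We then apply it to $U$.

### 5.1 Recovery from Laplace samples

Let $H$ be a Hilbert space. Call $g\in L^2(0,\infty;H)$ *damped* if, for all $f\in L^2$ and $\sigma\ge0$,
$$\Big\|\int_0^\infty f(t)g(t+\sigma)\,dt\Big\|^2\le e^{-\sigma}\Big\|\int_0^\infty f(t)g(t)\,dt\Big\|^2 .$$
A bounded operator on scalar functions acts on $H$-valued functions coordinatewise, with the same norm.

**Lemma 4.** *There are a list $Z$ of at most $4n$ points and an operator $B:L^2\to L^2(0,1)$ that vanishes on $\mathcal F(Z)^\perp$, with $\|B\|\le3$, such that for every $H$ and every damped $g$,*
$$\|g-Bg\|^2_{L^2(0,1;H)}\le24\inf_{v\in E_1\otimes H}\|g-v\|^2_{L^2(0,1;H)}.$$

*Proof.* Let $P$ be the orthogonal projection of $L^2$ onto $E_1$. Let $\mathcal Q$ be the convex cone of trace-class operators $Q\ge0$ with $S_\sigma^*QS_\sigma\le e^{-\sigma}Q$ for all $\sigma\ge0$, and put
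$$\mu(Q)=\operatorname{tr}\big((\Pi_1-P)Q\big).$$
Let $\mathcal C$ be the set of pairs $(G,\Lambda)$ of self-adjoint operators on $L^2$ such that $G$ is increasing and
$$0\le G\le2I,\qquad 0\le\Lambda\le\Pi_1,\qquad\operatorname{tr}\Lambda\le2n,\qquad G+\Lambda\ge\Pi_1 .$$
The set $\mathcal C$ is convex. It is compact in the weak operator topology, because the trace is lower semicontinuous on nonnegative operators.

**Step 1: a pair for each $Q$.** Suppose $Q\in\mathcal Q$ and $\mu(Q)\le n$. We construct $(G,\Lambda)\in\mathcal C$ with $\operatorname{tr}(GQ)\le12n$.

With the notation of Lemma 2, let
$$\Lambda_a=\Pi_a-J_a=Q_a(I+Q_a)^{-1}.$$
Its trace is the effective dimension familiar from ridge regression (compare [12]). We have $0\le\Lambda_a\le\Pi_a$ and $\Lambda_a\le Q_a$. Hence every orthogonal projection $P'\le\Pi_a$ satisfies
$$\operatorname{tr}\Lambda_a\le\operatorname{rank}P'+\operatorname{tr}\big((\Pi_a-P')Q\big).$$
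Take $P'=P$ for $a=1$, and $P'=P+S_1PS_1^*$ for $a=2$. Since $S_1^*QS_1\le Q$, we obtain
$$\operatorname{tr}\Lambda_1\le n+\mu(Q)\le2n,\qquad\operatorname{tr}(J_2Q)=\operatorname{tr}\Lambda_2\le2n+2\mu(Q)\le4n. \tag{6}$$

Now define
$$F_b=\begin{cases}J_b,&0<b\le2,\\ S_{b-2}J_2S_{b-2}^*,&b>2,\end{cases}\qquad G[h]=\int_0^\infty F_b[h]\,db,\qquad\Lambda=\Lambda_1 .$$
The form $F_b[h]$ lies between $0$ and the integral of $|h|^2$ over $(\max(b-2,0),b)$. Therefore $0\le G\le2I$. Also
$$G\ge\int_1^2J_b\,db\ge J_1=\Pi_1-\Lambda.$$

To see that $G$ is increasing, it suffices to check that $F_{b+\sigma}[S_\sigma h]\ge F_b[h]$. For $b\ge2$ this is an equality. For $b+\sigma\le2$ it is Lemma 2. For $b<2<b+\sigma$ the left side equals $J_2[S_{2-b}h]$, and Lemma 2 applies again. Thus $(G,\Lambda)\in\mathcal C$.

Finally, (6) and the definition of $\mathcal Q$ give
$$\operatorname{tr}(GQ)\le2\operatorname{tr}(J_2Q)+\int_0^\infty\operatorname{tr}(J_2S_\sigma^*QS_\sigma)\,d\sigma\le3\operatorname{tr}(J_2Q)\le12n .$$

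**Step 2: one pair for all $Q$.** Given any $Q\in\mathcal Q$ and $\eta>0$, apply Step 1 to $nQ/(\mu(Q)+\eta)$. Letting $\eta\to0$ shows that
$$\inf_{(G,\Lambda)\in\mathcal C}\big\{\operatorname{tr}(GQ)-12\mu(Q)\big\}\le0.$$
The expression in braces is affine in each argument. It is continuous on $\mathcal C$ because $Q$ is trace class.

The Kneser–Fan minimax theorem [13] allows the infimum over a compact convex set to be exchanged with the supremum over a convex set, for a function that is affine in each argument and continuous in the first. The infimum is attained. Hence there is a single pair $(G,\Lambda)\in\mathcal C$ with
$$\operatorname{tr}(GQ)\le12\mu(Q)\qquad\text{for all }Q\in\mathcal Q. \tag{7}$$

**Step 3: the nodes.** The operator $2G-\Pi_1$ is increasing, and $2G-\Pi_1\ge\Pi_1-2\Lambda$. At most $4n$ eigenvalues of $\Lambda$ exceed $1/2$, and $\Pi_1-2\Lambda$ is nonnegative on the orthogonal complement of their eigenvectors. Lemma 1 gives a list $Z$ of at most $4n$ points with
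$$\|\Pi_1h\|^2\le2G[h]\qquad\text{for all }h\perp\mathcal F(Z).$$
Consequently there is a contraction $Y:L^2\to L^2(0,1)$ with $Y(2G)^{1/2}h=\Pi_1h$ for all such $h$. Put
$$B=\Pi_1-Y(2G)^{1/2}.$$
Then $B$ vanishes on $\mathcal F(Z)^\perp$ and $\|B\|\le3$. Moreover $\|(\Pi_1-B)h\|^2\le2G[h]$ for every $h\in L^2$.

Let $g$ be damped, with coordinates $g_j\in L^2$ in an orthonormal basis of $H$, and put $Q=\sum_j\langle\cdot,g_j\rangle g_j$. Then $Q[f]=\|\int\bar fg\|^2$, so $Q\in\mathcal Q$. By (7),
$$\sum_j\|(\Pi_1-B)g_j\|^2\le2\operatorname{tr}(GQ)\le24\sum_j\|(\Pi_1-P)g_j\|^2,$$
which is the claim. ∎

### 5.2 Mean-square error

Write $Bh=\sum_k\langle h,\psi_k\rangle p_k$, where the $\psi_k$ form a basis of $\mathcal F(Z)$ and $p_k\in L^2(0,1)$. For $0<t<1$, define
$$W(t)y=\sum_kp_k(t)\int_0^\infty\overline{\psi_k(s)}\,U(s)y\,ds,\qquad\Delta_y(t)=U(t)y-W(t)y .$$
Thus $W(\cdot)y$ is $B$ applied to $U(\cdot)y$. By (3), $W$ is a resolvent rule with the nodes $1+\bar\zeta$, $\zeta\in Z$. All the operators $U(s)$ and $W(t)$ commute.

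*Proof of Theorem 1.* For a contraction semigroup on a Hilbert space, $g=U(\cdot)x$ is damped. Lemma 4 gives $\|\Delta_x\|_{L^2(0,1;\mathcal X)}\le\sqrt{24}\,\varepsilon_E(x)$. Take $\tilde K(t)=e^tW(t)$ and note that $e\sqrt{24}<14$. ∎

For a general semigroup, we recover contractivity by observing the whole future of a vector.

**Lemma 5.** *Let $\ell$ be a linear map of norm at most one from $\mathcal X$ into a Hilbert space $H_0$. For every $y\in\mathcal X$,*
$$\int_0^1\!\!\int_0^\infty e^{-\sigma}\|\ell K(\sigma)\Delta_y(\tau)\|^2\,d\sigma\,d\tau\le24M^2\varepsilon_E(y)^2 .$$

*Proof.* Let $H=L^2((0,\infty),e^{-\sigma}d\sigma;H_0)$, and define $\iota:\mathcal X\to H$ by $(\iota w)(\sigma)=\ell K(\sigma)w$. Then $\|\iota\|\le M$. A change of variables gives
$$\|\iota U(s)w\|^2\le e^{-2s}e^{s}\|\iota w\|^2=e^{-s}\|\iota w\|^2.$$
Hence $g=\iota U(\cdot)y$ is damped. Its distance from $E_1\otimes H$ is at most $M\varepsilon_E(y)$, and $g-Bg=\iota\Delta_y$ on $(0,1)$. Apply Lemma 4. ∎

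*Proof of Theorem 3.* Use the approximation
$$x+\int_0^te^\tau AW(\tau)x\,d\tau,$$
which is a multiple of $x$ plus a resolvent rule with the nodes of $W$. Put $y=A(I-A)x$, so that $Ax=R_A(1)y$. Since $K(t)x=x+\int_0^te^\tau U(\tau)Ax\,d\tau$, the error equals
$$\int_0^te^\tau R_A(1)\Delta_y(\tau)\,d\tau=\int_0^t\!\!\int_0^\infty e^\tau e^{-\sigma}K(\sigma)\Delta_y(\tau)\,d\sigma\,d\tau .$$
Apply a functional $\ell$ of norm one, then the Cauchy–Schwarz inequality and Lemma 5. The result is at most
$$\Big(\frac{e^2-1}{2}\Big)^{1/2}\sqrt{24}\,M\varepsilon_E(y)\le9M\varepsilon_E(y).\qquad∎$$

### 5.3 Pointwise error

The semigroup law gives $(U*U*U)(t)=\tfrac12t^2U(t)$, where $*$ is convolution on the half-line. Convolution factorizations of this kind are a standard tool in semigroup theory; see, for example, [14]. We use this one to define the rule
$$\tilde K(t)=\frac{2e^t}{t^2}\,(W*W*W)(t),\qquad0<t\le1. \tag{8}$$
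Its nodes are those of $W$, each taken three times, so there are at most $12n$. Its coefficients are linear combinations of the functions $2e^tt^{-2}(p_i*p_j*p_k)(t)$, which are $\mathcal O(t^{-3/2})$.

Below we write $\Delta=\Delta_x$ and $\varepsilon=\varepsilon_E(x)$. We also put $\beta_U=1$ and $\beta_W=3$, which bound $\|\Pi_1\|$ and $\|B\|$.

*Proof of Theorem 2(a).* By commutativity,
$$K(t)x-\tilde K(t)x=\frac{2e^t}{t^2}\big((U*U+U*W+W*W)*\Delta\big)(t). \tag{9}$$
Let $a,b\in\{U,W\}$, and let $\phi\in\mathcal X$ be a unit vector. Then
$$\langle(a*b*\Delta)(t),\phi\rangle=\iint_{\sigma+\tau<t}\big\langle b(\sigma)\Delta(\tau),\,a(t-\sigma-\tau)^*\phi\big\rangle\,d\sigma\,d\tau .$$
Lemma 5 with $\ell=I$ gives
$$\int_0^1\!\!\int_0^1\|b(\sigma)\Delta(\tau)\|^2\,d\sigma\,d\tau\le\beta_b^2\int_0^1\!\!\int_0^\infty\|U(\sigma)\Delta(\tau)\|^2\,d\sigma\,d\tau\le24\beta_b^2M^2\varepsilon^2 .$$
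The function $W(\cdot)^*\phi$ is obtained from $U(\cdot)^*\phi$ by the operator $h\mapsto\overline{B\bar h}$, whose norm is also at most $3$. Therefore
$$\iint_{\sigma+\tau<t}\|a(t-\sigma-\tau)^*\phi\|^2\,d\sigma\,d\tau\le t\beta_a^2\int_0^\infty\|U(s)^*\phi\|^2\,ds\le\tfrac12t\beta_a^2M^2 .$$
By the Cauchy–Schwarz inequality, $\|(a*b*\Delta)(t)\|\le\beta_a\beta_b\sqrt{12t}\,M^2\varepsilon$. The three products $\beta_a\beta_b$ arising in (9) sum to $13$, and $26e\sqrt{12}<250$. ∎

*Proof of Theorem 2(b).* Fix a functional $\ell$ of norm one. On the cube $(0,1)^3$, define
$$\Theta(s_1,s_2,s_3)=\ell\big(U(s_1)U(s_2)U(s_3)x-W(s_1)W(s_2)W(s_3)x\big).$$
By (8),
$$\ell\big(K(t)x-\tilde K(t)x\big)=\frac{2e^t}{t^2}\iint_{s_1+s_2<t}\Theta(s_1,s_2,t-s_1-s_2)\,ds_1\,ds_2 . \tag{10}$$
We first bound $\Theta$ in $L^2$ of the cube. We then use its approximate low rank to pass to the plane section in (10).

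Telescoping gives
$$\Theta=\ell\big(U(s_1)U(s_2)\Delta(s_3)\big)+\ell\big(U(s_1)W(s_3)\Delta(s_2)\big)+\ell\big(W(s_2)W(s_3)\Delta(s_1)\big).$$
Up to the order of the variables, each term arises from
$$\theta(s,s',\tau)=\ell\big(U(s+s')\Delta(\tau)\big),\qquad s,s'>0,\quad 0<\tau<1,$$
by applying $\Pi_1$ or $B$ in each of $s$ and $s'$. Since $\sigma e^{-\sigma}\le1/e$, Lemma 5 gives
$$\|\theta\|_{L^2}^2=\int_0^1\!\!\int_0^\infty\sigma e^{-2\sigma}|\ell K(\sigma)\Delta(\tau)|^2\,d\sigma\,d\tau\le9M^2\varepsilon^2 .$$
Hence $\|\Theta\|_{L^2}\le(1+3+9)\cdot3M\varepsilon=39M\varepsilon$.

Let $\varepsilon'>\varepsilon$, and choose $v\in E\otimes\mathcal X$ with $\|u-v\|_{L^2(0,1;\mathcal X)}\le\varepsilon'$. Split $\Theta=\Theta_0+\Theta_1$, where
$$\Theta_1=e^{-s_3}\,\ell\big(U(s_1+s_2)(u(s_3)-v(s_3))\big).$$
Then $|\Theta_1|\le M\|u(s_3)-v(s_3)\|$. It follows that $\|\Theta_0\|_{L^2}\le40M\varepsilon'$, and that $\Theta_1$ contributes at most $Mt^{3/2}\varepsilon'$ to the integral in (10).

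As a function of $s_3$, the part $\Theta_0$ lies in $E_1+\operatorname{span}\{p_k\}$, which has dimension at most $5n$. Choose an orthonormal basis $f_j$ of this space and write
$$\Theta_0=\sum_j\gamma_j(s_1,s_2)f_j(s_3).$$
This identity holds outside a null set of values of $s_3$ that does not depend on $(s_1,s_2)$. It therefore holds almost everywhere on the plane section. Since $\iint_{s_1+s_2<t}|f_j(t-s_1-s_2)|^2\le t$, the contribution of $\Theta_0$ to the integral is at most
$$\sqrt t\sum_j\|\gamma_j\|_{L^2}\le\sqrt{5nt}\,\|\Theta_0\|_{L^2}\le40\sqrt{5nt}\,M\varepsilon'.$$
Thus (10) is at most $2e(40\sqrt{5n}+1)Mt^{-3/2}\varepsilon'$ in modulus, and $2e(40\sqrt5+1)<500$. Take the supremum over $\ell$ and let $\varepsilon'\downarrow\varepsilon$. ∎

### 5.4 Optimal nodes for one orbit

*Proof of Theorem 5.* No subspace of dimension at most $n$ does better than $s_{n+1}$, so only the upper bound needs proof. Fix $s>s_{n+1}$ and $\delta>0$, and put $\eta=s^2-s_{n+1}^2$. Define
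$$\Psi_\delta f=\int_0^\infty f(t)e^{-\delta t}K(t)x\,dt,\qquad Q=\Psi_\delta^*\Psi_\delta,\qquad J=(\eta I+Q)^{-1}.$$
Contractivity makes $Q$ decreasing. By Lemma 2, applied to $Q/\eta$ with $a=\infty$, the operator $J$ is increasing. Hence so is $G=s^2J-\Pi_T$.

Put $Y=\Pi_T(\eta I+Q)^{1/2}$. For $h=(\eta I+Q)^{1/2}f$ we have $G[h]=s^2\|f\|^2-\|Yf\|^2$. The singular values of $\Psi_\delta\Pi_T$ are at most those of $\Psi$. So the spectral subspace of $YY^*=\eta\Pi_T+\Pi_TQ\Pi_T$ for $(s^2,\infty)$ has dimension at most $n$, and the same holds for $Y^*Y$. Thus $G$ is nonnegative on a closed subspace of codimension at most $n$.

Let $Z$ be given by Lemma 1, and put $V=\Psi_\delta\mathcal F(Z)$. If $\phi\perp V$, then $h=\Psi_\delta^*\phi$ is orthogonal to $\mathcal F(Z)$. Completing the square as in (5) gives
$$J[h]=\sup_f\big\{2\operatorname{Re}\langle\phi,\Psi_\delta f\rangle-\|\Psi_\delta f\|^2-\eta\|f\|^2\big\}\le\|\phi\|^2 .$$
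Therefore
$$\|\Psi^*\phi\|\le e^{\delta T}\|\Pi_Th\|\le e^{\delta T}s\,J[h]^{1/2}\le e^{\delta T}s\|\phi\|.$$
That is, $\|(I-P_V)\Psi\|\le e^{\delta T}s$, where $P_V$ is the orthogonal projection onto $V$.

By (3), $V$ is spanned by the vectors $b_k=R_A(z_1)\cdots R_A(z_k)x$ with nodes $\zeta+\delta$, $\zeta\in Z$. Write $P_V\Psi=\sum_k\langle\cdot,f_k\rangle b_k$. Perturbing the nodes to make them distinct changes this operator by an arbitrarily small amount, and adding nodes can only help. Now let $\delta\downarrow0$ and $s\downarrow s_{n+1}$. ∎

## 6 Examples

The theorems turn any estimate for approximation in time into an estimate for a resolvent rule. Let $\mathcal P_n$ denote the polynomials of degree less than $n$. We use the theorems of Jackson and Bernstein, whose usual proofs apply to vector-valued functions.

**Example 1: Finite smoothness.** Take $E=\mathcal P_n$. For $x\in D(A^m)$ and $n\ge m$, Jackson's theorem gives
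$$\varepsilon_E(x)\le C_mM(T/n)^m\|A^mx\|.$$
On $[T/2,T]$, Theorem 2 then gives the rate $N^{-m}$ for bounded semigroups on Hilbert spaces and $N^{1/2-m}$ on Banach spaces. The nodes do not depend on $t$, and one sequence of rules serves every $m$.

**Example 2: Koopman semigroups of analytic flows.** Suppose that $\|A^kx\|\le C_0\,k!\,\rho^{-k}$ for all $k\ge0$. Then the orbits of $x$ and of $TA(I-TA)x$ extend holomorphically to a neighborhood of $[0,T]$. By Bernstein's theorem and Theorem 3 with $E=\mathcal P_n$, the error decays geometrically in the number of nodes, uniformly on $[0,T]$. The rule requires no knowledge of $\rho$.

This applies to $A=F\cdot\nabla$ on $C(\Omega)$, where $\Omega$ is compact and forward invariant, and $F$ and the observable are real analytic near $\Omega$. Indeed, Cauchy's estimates for the flow give the required factorial bound. The exponential convergence illustrated in [3] assumes that $\|(2\delta-A)^kx\|$ grows only geometrically in $k$.

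**Example 3: A few high frequencies.** Let $x=x_1+\dots+x_J$, where
$$\|(A-i\omega_j)^kx_j\|\le C_0\,k!\,\rho^{-k}\qquad\text{for all }k\ge0$$
and the real frequencies $\omega_j$ are known. Take $E=\sum_je^{i\omega_jt}\mathcal P_n$. In a Hilbert space, Theorem 2 gives accuracy $\epsilon\le1/2$ on $[T/2,T]$ with $\mathcal O(J\log(J/\epsilon))$ nodes. The implied constant depends on $M$, $C_0$ and $\rho/T$, but not on the frequencies. Bounds in terms of $\|A^mx\|$, by contrast, deteriorate as the frequencies grow.

## Appendix A Invariant subspaces of increasing forms

We prove Lemma 1 by the fixed-point method of Ky Fan and Iokhvidov [15], as used in [11].

Let $D$ be the generator of $(S_\sigma)$, so that $D^*=d/dt$ on $H^1(0,\infty)$. Differentiating $G[S_\sigma f]\ge G[f]$ at $\sigma=0$ gives $\operatorname{Re}\langle GDf,f\rangle\ge0$ on the domain of $D$. Hence $G[f+Df]\ge G[f-Df]$. The bounded operator
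$$V=(I+D)(I-D)^{-1}=2(I-D)^{-1}-I$$
therefore satisfies $V^*GV\ge G$.

Split $L^2=H_+\oplus H_-$ into the spectral subspaces of $G$ for $[0,\infty)$ and $(-\infty,0)$, and write $G=G_+\oplus(-G_-)$. By hypothesis $\dim H_-\le N$, so $G_-$ is invertible. Let
$$\mathcal K=\{Y:H_+\to H_-\ \text{linear}:\ \|G_-^{1/2}Yh\|\le\|G_+^{1/2}h\|\ \text{for all }h\in H_+\}.$$
This set is nonempty, convex and norm bounded, and it is compact for pointwise convergence. For $Y\in\mathcal K$, the form $G$ is nonnegative on the graph $\Gamma_Y=\{h+Yh:h\in H_+\}$.

Conversely, every subspace on which $G$ is nonnegative lies in such a graph. Its elements $h_++h_-$ satisfy $\|G_-^{1/2}h_-\|\le\|G_+^{1/2}h_+\|$. So there is a contraction $C:H_+\to H_-$ with $G_-^{1/2}h_-=CG_+^{1/2}h_+$ for all of them, and we may take $Y=G_-^{-1/2}CG_+^{1/2}$.

Since $G$ is nonnegative on $V\Gamma_Y$, the set
$$\Phi(Y)=\{Y'\in\mathcal K:V\Gamma_Y\subset\Gamma_{Y'}\}$$
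is nonempty. In block notation it is defined by the equation
$$Y'(V_{++}+V_{+-}Y)=V_{-+}+V_{--}Y.$$
Thus $\Phi(Y)$ is convex. The map $\Phi$ has a closed graph, because $\mathcal K$ is norm bounded and $H_-$ is finite dimensional.

A set-valued self-map of a compact convex subset of a locally convex space, with closed graph and nonempty convex values, has a fixed point [16]. Hence $V\Gamma_Y\subset\Gamma_Y$ for some $Y\in\mathcal K$.

The space $\mathcal N=\Gamma_Y^\perp$ has dimension $\dim H_-\le N$. It is invariant under $V^*$, and so under $(I-D^*)^{-1}$. This injective operator maps $\mathcal N$ onto itself. Therefore $\mathcal N\subset H^1(0,\infty)$, and $\mathcal N$ is invariant under differentiation.

Let $p$ be the characteristic polynomial of $d/dt$ on $\mathcal N$. Then $\mathcal N\subset\ker p(d/dt)$, and the two spaces have the same dimension. Since $\mathcal N\subset L^2$, all roots of $p$ have negative real part. So $\mathcal N=\mathcal F(Z)$, where $Z$ lists the negatives of these roots, and $G$ is nonnegative on $\mathcal N^\perp=\Gamma_Y$. ∎

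## Appendix B The loss in Banach spaces

We prove Theorem 4. Put $L=(16N)^2$. For $c=(c_0,\dots,c_{L-1})\in\mathbb C^L$, let $p_c(\theta)=\sum_kc_ke^{ik\theta}$, and define
$$\|c\|=\max\Big\{\sup_\theta|p_c(\theta)|,\ \sqrt L\max_k|c_k|\Big\},\qquad(K(t)c)_k=e^{-i\pi kt}c_k.$$
Then $K$ is a group of isometries, and $x=(1/L,\dots,1/L)$ is a unit vector.

**The orbit is close to a small subspace.** Let $a_\theta=L^{-1/2}(e^{-ik\theta})_k$, which is a Euclidean unit vector. Then
$$K(t)x=L^{-1/2}a_{\pi t},\qquad p_c(\theta)=\sqrt L\,\langle c,a_\theta\rangle,\qquad\|c\|\le\sqrt L\,\|c\|_2.$$
Let $\mathcal G$ be a grid of $L^2$ equally spaced angles. Let $\mathcal A$ consist of the coordinate vectors and the $a_\theta$ with $\theta\in\mathcal G$. Bernstein's inequality gives $\sup|p_c|\le2\max_{\mathcal G}|p_c|$, so
$$\|c\|\le2\sqrt L\max_{b\in\mathcal A}|\langle c,b\rangle|.$$

We use the Johnson–Lindenstrauss lemma [17] in its inner-product form. For any $m\ge2$ Euclidean unit vectors there is a matrix $\Gamma$ of rank at most $n$ such that
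$$|\langle\Gamma a,b\rangle-\langle a,b\rangle|\le C_1\sqrt{(\log m)/n}$$
for all pairs $a,b$ among them, with $C_1$ absolute. The complex case follows by treating real and imaginary parts. Apply this to $\mathcal A$, for which $m\le2L^2$.

Let $\theta(t)\in\mathcal G$ be nearest to $\pi t$, and put $v(t)=L^{-1/2}\Gamma a_{\theta(t)}$. Since $\|a_{\pi t}-a_{\theta(t)}\|_2\le\pi/L$,
$$\|K(t)x-v(t)\|\le\frac\pi L+2C_1\sqrt{\frac{\log(2L^2)}{n}}\le C\sqrt{\frac{\log N}{n}}.$$
The values of $v$ lie in the range of $\Gamma$. Hence $v\in E\otimes\mathcal X$ for some $E$ of dimension at most $n$.

**Rational functions fail.** Suppose that $r$ has degree at most $N$ and $\|K(1)x-r(A)x\|<1/2$. Put $r_k=r(-i\pi k)$. The second term in the norm gives $|r_k|\le1+\sqrt L/2\le\sqrt L$. The first term, evaluated at $\theta=\pi$, gives
$$\Big|\sum_{k=0}^{L-1}(-1)^kr_k\Big|>\frac L2. \tag{11}$$

For real $y$, the function $\operatorname{Re}r(-i\pi y)$ is a quotient of real polynomials of degree at most $2N$, with a denominator that is positive at $y=0,\dots,L-1$. So the sequence $\operatorname{Re}r_k$ crosses any level at most $2N$ times. Integrating over the levels in $[-\sqrt L,\sqrt L]$ bounds its total variation by $4N\sqrt L$. The same holds for $\operatorname{Im}r_k$.

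Since $L$ is even, pairing consecutive terms bounds the left side of (11) by $8N\sqrt L=L/2$. This is a contradiction. ∎
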